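# The estimated contour is enough: confidence regions for excursion sets that are valid for every target function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coverage Probability Excursion (CoPE) sets enclose the excursion set of an unknown function between two excursion sets of an estimate. Their critical value $\hat a$ is computed from the noise on the estimated contour alone. The usual justification is consistency of that contour, which fails when the function stays near the threshold on a large region. We prove that consistency is unnecessary. For every continuous target and every continuous Gaussian noise field on a path-connected domain, increasing $\hat a$ by a term of order $\log(\hat a)/\hat a$ guarantees the nominal coverage in finite samples, up to any prescribed tolerance. The constant depends only on the level and the tolerance. This order is optimal, and without the correction the coverage can tend to zero. The guarantee extends asymptotically to the multiplier bootstrap in linear models with non-Gaussian errors, at a spatial resolution that may be exponential in a power of the sample size. The proof shows that the zero set of a Gaussian field nearly carries the maximum of an independent copy.

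## 1 Introduction

Suppose that a few dozen yearly temperature maps, each with thousands of grid points, are used to decide where mean warming will exceed $2^\circ$C. Sommerfeld, Sain and Schwartzman (2015) answer with an inner and an outer region, calibrated along the estimated $2^\circ$C contour. But the true warming may lie within one standard error of $2^\circ$C over a large area. The estimated contour is then drawn mostly by noise, and need not resemble the true one in position, length or topology. Does it still determine a correct critical value?

To state the question in general, let $\hat\mu_n$ estimate $\mu:S\to\mathbb R$ with standard error $\tau_n\sigma(s)$. Write $A_c=\{\mu\ge c\}$ and $\hat A_c=\{\hat\mu_n\ge c\}$. The CoPE sets with critical value $a$ are
$$\hat A_c^\pm(a)=\Big\{s:\frac{\hat\mu_n(s)-c}{\tau_n\sigma(s)}\ge\pm a\Big\},$$
and they cover if
$$\hat A_c^+(a)\subset A_c\subset\hat A_c^-(a).\tag{1}$$
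For fixed $\mu$ and $n\to\infty$, Sommerfeld et al. identify the correct $a$ as a quantile of $\max_{\partial A_c}|G|$, where $G$ is the limiting standardized error field. In practice they replace $\partial A_c$ by $\partial\hat A_c$.

Outside this limit the substitution looks unsafe. Errors can occur throughout a region of full dimension. The estimated contour typically has measure zero, and no error can occur on it. Nevertheless, we show that its critical value is too small by at most a term of order $\log(\hat a)/\hat a$. No condition is placed on the target, the covariance or the dimension beyond continuity. The only geometric ingredient is that the domain is connected by paths.

Earlier work follows two approaches. The first is limit theory for a fixed target. It includes the regions for density level sets of Mammen and Polonik (2013) and Qiao and Polonik (2019), and the developments of CoPE sets by Bowring et al. (2019), Telschow, Ren and Schwartzman (2023) and Maullin-Sapey and Telschow (2025). Telschow et al. allow degenerate level sets, which they estimate by a strip whose width is set by a tuning sequence.

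The second approach obtains uniform validity by calibrating on a larger set. Ren, Telschow and Schwartzman (2022) invert a confidence band over all of $S$. Methods for moment inequalities retain every constraint within several standard errors of binding (Andrews and Soares, 2010; Chernozhukov, Lee and Rosen, 2013). We know of no earlier guarantee, uniform over targets and covariances, for a critical value computed on the contour itself.

Our proof uses several known ideas. Rotating two independent Gaussian fields is the device of Maurey and Pisier (Pisier, 1986). Chatterjee (2014) and Ding, Eldan and Zhai (2015) use such perturbations to find many near-maximizers of a Gaussian field. Correcting errors in rounds of decreasing size resembles the method of Kim and Roche (1998) for the perceptron. The new step is to place a near-maximizer of one field *exactly* on the zero set of another, without smoothness or convexity.

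#### Outline of the paper

Section 2 states the finite-sample guarantee and the result on Gaussian fields behind it. Section 3 treats linear models with unknown error distribution. Section 4 shows that the correction has the right order. The appendix contains the proofs.

## 2 Error control from the estimated contour

Let $S\subset\mathbb R^N$ be compact. Fix a nonempty compact set $S_0\subset S$ of *anchors*, such that every point of $S$ is joined to $S_0$ by a path in $S$. A path-connected domain needs only one anchor, placed anywhere. A map with finitely many land masses needs one on each.

**Assumption 1.**

(a) The functions $\mu$ and $\sigma>0$ are continuous.

(b) The field $G=(\hat\mu_n-\mu)/(\tau_n\sigma)$ is centered Gaussian, with unit variance and continuous paths.

Let $G^*$ be a copy of $G$ independent of the data. Put $\hat\Gamma=\partial\hat A_c\cup S_0$, with the boundary taken in $S$. The plug-in critical value is
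$$\hat a=\inf\Big\{a:P\big[\max_{\hat\Gamma}|G^*|\le a\ \big|\ \text{data}\big]\ge1-\alpha\Big\}.$$
Its corrected version is
$$\tilde a=\hat a+C_*\,\ell(\hat a),\qquad \ell(x)=\frac{\log(e+x)}{e+x}.\tag{2}$$

**Theorem 1.** *For $0<\alpha<\alpha'<1$ there is a constant $C_*$, depending only on $\alpha$ and $\alpha'$, such that Assumption 1 implies*
$$P\big[\hat A_c^+(\tilde a)\subset A_c\subset\hat A_c^-(\tilde a)\big]\ge1-\alpha'.$$

The target may be flat at level $c$, tangent to it, or have a fractal or empty contour. The noise may be nonstationary, nowhere differentiable or long-range dependent.

Calibration on any set containing $\hat\Gamma$ gives a critical value of at least $\hat a$. So $\tilde a$ exceeds none of these values by more than $C_*\ell(\hat a)$. This term vanishes as the multiplicity of the problem grows. In any sequence of problems with $\hat a\to\infty$ in probability, Theorem 1 shows that the explicit rule $\hat a+(\log\hat a)^2/\hat a$ has asymptotic coverage at least $1-\alpha$.

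There are two limitations. We do not obtain a numerically useful value of $C_*$. Also, for a fixed noise field the correction does not vanish with $n$, so the corrected sets are conservative in the limit studied by Sommerfeld et al.

To state the result behind Theorem 1, standardize by
$$\theta=\frac{\mu-c}{\tau_n\sigma},\qquad Z=\theta+G,$$
and define
$$T(y)=\max_S(y-|\theta|),\qquad \bar a=\max\{0,ET(G)\},\qquad W=1+E\max_S|G|.$$
The inclusion (1) holds whenever $a$ exceeds both $T(G)$ and $T(-G)$. Thus $T$ accounts for possible errors anywhere in $S$.

**Definition 1.** An *$\eta$-crossing* of $y\in C(S)$ is either a single anchor, or a compact connected set on which $y$ takes both a value $\ge\eta$ and a value $\le-\eta$.

For $\eta>0$, every $\eta$-crossing of $Z$ meets $\hat\Gamma$.

**Theorem 2.** *For each $\delta\in(0,1)$ there is a constant $C_\delta$, depending only on $\delta$, with the following property. Under Assumption 1, with probability at least $1-\delta$, the field $Z$ has a $W^{-4}$-crossing $\gamma$ such that*
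$$\min_\gamma G^*\ \ge\ \max_S\,(G^*-|\theta|)-C_\delta\,\ell(\bar a).$$

The case $\theta=0$ is a dimension-free statement about random hyperplane sections.

**Corollary 1.** *Let $S$ be a compact path-connected subset of the unit sphere of $\mathbb R^N$. Let $g,g^*$ be independent standard Gaussian vectors, and let $w=E\max_{s\in S}\langle s,g\rangle$. There are $w_\delta$ and $C'_\delta$, depending only on $\delta$, such that for $w\ge w_\delta$,*
$$P\Big[\max_{s\in S\cap g^\perp}\langle s,g^*\rangle\ge\max_{s\in S}\langle s,g^*\rangle-C'_\delta\frac{\log w}{w}\Big]\ge1-\delta.$$

Random sections of convex cones are well understood (Amelunxen et al., 2014). Here $S$ may be a curve or a tree, and its section may be finite.

The proof of Theorem 2 rests on the following observation. Suppose that $G^*$ reaches a large height $R$ on some set. A rotation of $(G^*,G)$ through the angle $x/R$ produces a point of that set where $G$ is about $x$, and the loss in height is only of order $x^2/R$. We split $G$ into independent layers of geometrically decreasing size and use each layer to cancel the error left by the earlier ones. After $O(\log R)$ rounds, the value of $Z$ at a high point of $G^*$ is prescribed to an accuracy finer than $R^{-2}$.

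To obtain an exact zero, we carry a short path along with each candidate point. Because the variance is constant, $G^*$ can fall only slightly along the path before $Z$ has room to change sign.

## 3 CoPE sets for general linear models

### 3.1 Model and algorithm

Consider
$$\mathbf Y(s)=\mathbf X\mathbf b(s)+\boldsymbol\epsilon(s),\qquad s\in S\subset[0,1]^N,$$
where the $n$ components of $\boldsymbol\epsilon$ are independent copies of a centered field $\epsilon$ with variance $\sigma^2(s)$. The target is $\mu=b_1$, and $\hat\mu_n=\hat b_1$ is its least squares estimator. Here $\tau_n^2=[(\mathbf X^T\mathbf X)^{-1}]_{11}$.

**Algorithm 1.**

(a) Compute $\hat b_1$, the residual fields $R_1,\dots,R_n$, and $\hat\sigma^2=n^{-1}\sum_jR_j^2$.

(b) With independent standard normal multipliers $g_j$, let $\tilde G=n^{-1/2}\sum_jg_jR_j/\hat\sigma$. Take $\hat a$ to be the conditional $(1-\alpha)$-quantile of $\max_{\hat\Gamma}|\tilde G|$.

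(c) Report $\hat A_c^\pm(\tilde a)$, with $\tilde a$ from (2) and with $\hat\sigma$ in place of $\sigma$.

Apart from the anchors and the correction, this is the plug-in multiplier bootstrap of Sommerfeld et al.

### 3.2 Uniform coverage probabilities

Fix $N$, $B<\infty$ and $h\in(0,1]$. Also fix a sequence $L_n\ge1$ with $\log L_n=o(n^{1/19})$. Everything else may depend on $n$.

**Assumption 2.** With $\bar\epsilon=\epsilon/\sigma$:

(a) The functions $\mathbf b$ and $\sigma>0$ are continuous.

(b) The matrix $\mathbf X$ has full column rank, and the diagonal entries of $\mathbf X(\mathbf X^T\mathbf X)^{-1}\mathbf X^T$ are at most $B/n$.

(c) $E\exp(\bar\epsilon(s)^2/B^2)\le2$ for all $s$.

(d) $E\sup_{s\ne t}|\bar\epsilon(s)-\bar\epsilon(t)|^2/|s-t|^{2h}\le L_n^2$.

The constant $L_n$ measures spatial resolution, so the number of effectively independent locations may be far larger than $n$. The two-period trend design in the climate study of Sommerfeld et al. satisfies (b) with $B=8$.

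**Theorem 3.** *With the constant $C_*$ constructed for Theorem 1, Algorithm 1 satisfies*
$$\liminf_{n\to\infty}\ \inf\ P\big[\hat A_c^+(\tilde a)\subset A_c\subset\hat A_c^-(\tilde a)\big]\ge1-\alpha'.$$
*The infimum runs over all levels $c$, domains with their anchors, designs, coefficient functions and error laws that satisfy Assumption 2.*

The exponent $1/19$ has not been optimized.

## 4 A toy example: the correction is necessary

Let $S=[0,L]$ and $S_0=\{0\}$. Let $G$ be stationary with covariance $e^{-(s-t)^2/2}$, and let
$$\theta(s)=(s-L/2)/L^2.$$
The noise is smooth, and the target is a straight line that crosses the level once.

**Theorem 4.** *In this example, for every $\alpha\in(0,1)$ and every $C_*\in[0,1)$, the coverage probability of $\hat A_c^\pm(\tilde a)$ tends to zero as $L\to\infty$.*

In particular, the uncorrected method has worst-case coverage zero at every nominal level. Theorem 1 also becomes false if $\ell$ is replaced by any function of smaller order.

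## A Proofs

Unless stated otherwise, $C,c_1,c_2$ are positive absolute constants, and $C$ may change from line to line. A *copy* is a field with the law of $G$. Empty suprema equal $-\infty$. Events asserting the existence of a crossing are measurable, because the compact connected subsets of $S$ form a compact space in the Hausdorff metric.

We use three standard facts. Below, $F\subset S$ is nonempty and compact.

**(F1)** If $f$ is continuous and $M=\max_F(G+f)$ or $M=\max_F|G|$, then $P[\pm(M-EM)\ge u]\le e^{-u^2/2}$. A continuous seminorm with $E\|G\|\le2$ satisfies $P[\|G\|>u]\le2e^{-c_1u^2}$. Both are forms of Gaussian concentration (Adler and Taylor, 2007, Chapter 2).

**(F2)** A continuous seminorm with $E\nu(G)=1$ satisfies $P[\nu(y+G)\le\varepsilon]\le C\varepsilon$ for all $y\in C(S)$ and $\varepsilon>0$. Anderson's (1955) inequality reduces this to $y=0$, which is the small-ball bound of Latała (1999).

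**(F3)** If $Y,Y'$ are independent copies, so are $U=Y\cos\phi+Y'\sin\phi$ and $\xi=-Y\sin\phi+Y'\cos\phi$. Moreover,
$$P\big[|\max_FU-\max_FY|>u|\phi|\big]\le2e^{-u^2/2}.$$
This is the Maurey–Pisier argument. For finite $F$, the derivative of $\max_FU$ in $\phi$ is $\xi$ at the maximizer, which is standard normal. Jensen's inequality bounds the moment generating function of its integral by that of $N(0,\phi^2)$. General $F$ follows by approximation.

### Proof of Theorem 1

We use Theorem 2, which is proved next. Let $\bar T(y)=\max\{T(y),T(-y)\}$. Where $\theta<0$ we have $Z\le\bar T(G)$, and where $\theta\ge0$ we have $Z\ge-\bar T(G)$. Hence (1) holds if $a>\bar T(G)$.

Put $\beta=(\alpha'-\alpha)/3$ and $\delta=\beta^2/2$. Choose $q$ with
$$P[\bar T(G)>q]\le\alpha+2\beta\le P[\bar T(G)\ge q].$$
By (F1), $q\le\bar a+z$, where $z=\sqrt{2\log(2/\alpha)}$. Theorem 2, applied to $G^*$ and to $-G^*$, gives
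$$P\big[\max_{\hat\Gamma}|G^*|<\bar T(G^*)-C_\delta\ell(\bar a)\big]\le\beta^2.\tag{3}$$
By Markov's inequality, outside an event of probability at most $\beta$,
$$P\big[\max_{\hat\Gamma}|G^*|\ge q-C_\delta\ell(\bar a)\ \big|\ \text{data}\big]\ge\alpha+\beta.\tag{4}$$
This implies $\hat a\ge q-C_\delta\ell(\bar a)$.

Set $C_*=(C_\delta+2)(2+z)$. Then
$$\hat a\ge q-(C_\delta+1)\ell(\bar a)\quad\Longrightarrow\quad\tilde a\ge q+\ell(\bar a).\tag{5}$$
This is clear if $\hat a\ge q+1$. Otherwise $\hat a\le\bar a+z+1$, and since $\ell$ decreases, $\ell(\hat a)\ge\ell(\bar a)/(2+z)$. This proves (5). The probability of noncoverage is therefore at most $\beta+P[\bar T(G)>q]\le\alpha'$. ∎

### Proof of Theorem 2

Lemma 1 carries out one round of correction. Lemma 2 iterates it to pass from a strip to a crossing. We then reduce an arbitrary target to Lemma 2.

Fix a large number $R$. Consider triples $p=(s_p,r_p,\gamma_p)$, where $\gamma_p$ is a compact connected set containing $s_p$, and $r_p\in C(S)$ satisfies $r_p(s_p)=1$. Define the seminorms
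$$\nu_p(y)=R^2\max_{t\in\gamma_p}|y(t)-r_p(t)y(s_p)|,\qquad\|y\|_p=|y(s_p)|+\nu_p(y).$$
Then $\nu_p(r_p)=0$ and $\|r_p\|_p=1$. We call $p$ a *probe* if $E\nu_p(G)=1$. We say that $y$ *fits $p$ within $d$* if $\|y-Rr_p\|_p\le d$.

If $E\nu_p(G)\le1$, unit variance gives, for $t\in\gamma_p$,
$$\big|1-|r_p(t)|\big|\le\operatorname{sd}\big(G(t)-r_p(t)G(s_p)\big)\le\sqrt{\pi/2}\,R^{-2}.$$
Since $\gamma_p$ is connected and $r_p(s_p)=1$, it follows that
$$|r_p-1|\le2R^{-2}\quad\text{on }\gamma_p.\tag{6}$$

**Lemma 1.** *Let $R$ exceed an absolute constant. Let $u,J\in[1,R^{1/4}]$, $0\le d\le2\sqrt R$, $\varepsilon\ge0$ and $y_0\in C(S)$. Let $\mathcal P$ be a countable set of probes and $x:\mathcal P\to[-J,J]$. For independent copies $Y,G^*$, define*
$$\Delta(p)=\|Y-x(p)r_p\|_p,\qquad\mathcal P'=\{p\in\mathcal P:\Delta(p)\le3u,\ \nu_p(y_0+Y)\ge\varepsilon\},$$
$$V=\sup\{RG^*(s_p)-6x(p)^2:\ p\in\mathcal P,\ G^*\text{ fits }p\text{ within }d\},$$
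$$V'=\sup\{RG^*(s_p)-24\Delta(p)^2:\ p\in\mathcal P',\ G^*\text{ fits }p\text{ within }d+1\}.$$
*There is a random variable $D\ge0$ with $ED\le C$ such that $V'\ge V-D$, except on an event of probability at most $CJ(e^{-c_2u^2}+\varepsilon)$.*

*Proof.* For each integer $|j|\le J$, let $\mathcal P_j$ contain the probes for which $x(p)$, rounded toward zero, equals $j$. Put $\phi=\arcsin(j/R)$ and
$$U=G^*\cos\phi+Y\sin\phi,\qquad\xi=-G^*\sin\phi+Y\cos\phi.$$
Select two members of $\mathcal P_j$, when they exist, taking the first eligible one in a fixed enumeration:

- $p_j$ maximizes $G^*(s_p)$ up to $1/R$ among the probes that $G^*$ fits within $d$;
- $p_j'$ maximizes $U(s_p)$ up to $1/R$ among the probes that $U$ fits within $d+1/2$.

Then $p_j$ is independent of $Y$, and $p_j'$ is independent of $\xi$. Let $\zeta_j=\|Y\|_{p_j}+\|\xi\|_{p_j'}$, omitting undefined terms. By (F1),
$$P[\zeta_j>v]\le4e^{-c_2v^2}\qquad(v>0).\tag{7}$$
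Since $Y=U\sin\phi+\xi\cos\phi$, applying (F2) conditionally on $U$ shows that $\nu_{p_j'}(y_0+Y)<\varepsilon$ has probability at most $C\varepsilon$. We exclude this event and the event $\zeta_j>u$, for every $j$. The total probability excluded is as stated.

Suppose that $p_j$ exists. We have $\|G^*\|_{p_j}\le2R$ and $1-\cos\phi\le j^2/R^2$, so
$$\|U-G^*\|_{p_j}\le(2j^2+|j|\zeta_j)/R\le1/2.$$
Thus $U$ fits $p_j$ within $d+1/2$, and $p_j'$ exists. Since $G^*=U\cos\phi-\xi\sin\phi$, the same bound holds for $\|U-G^*\|_{p_j'}$. Hence $G^*$ fits $p_j'$ within $d+1$, and
$$RG^*(s_{p_j'})\ge RG^*(s_{p_j})-1-4j^2-2|j|\zeta_j\ge RG^*(s_{p_j})-1-5j^2-\zeta_j^2.$$
For $p=p_j'$ we also have
$$Y-x(p)r_p=\frac jR(U-Rr_p)+(j-x(p))r_p+\xi\cos\phi.$$
Therefore $\Delta(p_j')\le2+\zeta_j\le3u$, and $p_j'\in\mathcal P'$.

Finally, $V\le\max_j\{RG^*(s_{p_j})+1-6j^2\}$. So $V'\ge V-D$ with
$$D=\max_j\big(2+25(2+\zeta_j)^2-j^2\big)_+.$$
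By (7), the expectations of these terms have a sum over $j$ bounded by an absolute constant. ∎

**Lemma 2.** *For each $b\ge1$ there are $H_0$ and $C$, depending only on $b$, with the following property. Let $H\ge H_0$, $H^{-1/8}\le\delta\le1$ and $m\in C(S)$. Put*
$$F=\{|m|\le b\sqrt{\log H}\},\qquad M=\max_FG^*.$$
*Outside an event of probability at most $C\delta$, if $M\ge H$ then $m+G$ has a $W^{-3}$-crossing $\gamma$ with*
$$\min_\gamma G^*\ge M-C\delta^{-3}\frac{\log H}{H}.$$

*Proof.* Constants here may depend on $b$. Assume $F\ne\emptyset$ and let $R=EM\le W$. If $R<H/2$, then $P[M\ge H]\le e^{-H^2/8}\le C\delta$. So assume $R\ge H/2$. For large $H_0$, we then have $\delta\ge R^{-1/7}$, and $|m|\le2b\sqrt{\log R}$ on $F$. It suffices to prove the bound with $\log(R)/R$ in place of $\log(H)/H$.

*Step 1: a countable family of probes.* For each $s$ in a countable dense subset of $F$, fix a path from $s$ to $S_0$. For each $f$ in a countable dense subset of $C(S)$ with $f(s)\ne0$, put $r=f/f(s)$. As the traversed part $\gamma$ of the path grows, $E\nu_{(s,r,\gamma)}(G)$ increases continuously from zero. Stop when it first equals one, or at the end of the path if it never does. Let $\mathcal P_0$ be the deterministic set of probes obtained in the first case.

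By (F1), $|M-R|\le\sqrt R/2$ except with probability $2e^{-R/8}\le C\delta$. On this event choose $s$ and $f$ with
$$G^*(s)\ge M-1/R,\qquad\max_S|f-G^*|\le R^{-2}.$$
If this pair does not give a probe, then (6) holds along the whole path. The anchor at its end has $G^*\ge M-C/R$ and is the required crossing.

Otherwise the pair gives a probe $p$ with $\nu_p(G^*)=\nu_p(G^*-f)\le3$. It remains to treat the event that
$$\text{some }p\in\mathcal P_0\text{ is fitted by }G^*\text{ within }\sqrt R\text{ and has }G^*(s_p)\ge M-1/R.\tag{8}$$

*Step 2: layers.* Set
$$u=(\delta^{-1}\log R)^{1/6},\qquad\varepsilon=\delta/u,\qquad K=3+\lceil2\log_2R\rceil.$$
Write $G=\sum_{k=1}^Kw_kG_k$, where the $G_k$ are independent copies, independent of $G^*$. The positive weights are determined by $\sum_k w_k^2=1$ and
$$w_3=\frac{\varepsilon}{24u}w_2,\qquad w_{k+1}=w_k/2\quad(k\ne2).$$
In particular $w_1\ge1/2$. Put
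$$Z_k=m+\sum_{i\le k}w_iG_i,\qquad\eta=\frac{w_2\varepsilon}{8R^2}\ge R^{-3}\ge W^{-3}.$$

For $p\in\mathcal P_{k-1}$ define recursively
$$x_k(p)=\frac{z_k(p)-Z_{k-1}(s_p)}{w_k},\qquad\Delta_k(p)=\|G_k-x_k(p)r_p\|_p.$$
Let $\mathcal P_k$ contain those $p\in\mathcal P_{k-1}$ with $\Delta_k(p)\le3u$. For $k=2$ we also require $\nu_p(Z_2)\ge w_2\varepsilon$.

The values $z_k(p)$ are as follows. We take $z_1=z_2=0$. For $p\in\mathcal P_2$, the extra requirement provides a sign $\iota_p$ and a point $t_p\in\gamma_p$, determined by $G_1,G_2$, with
$$\iota_p\big(Z_2(t_p)-r_p(t_p)Z_2(s_p)\big)\ge8\eta.\tag{9}$$
We take $z_k(p)=-2\iota_p\eta$ for all $k\ge3$.

By construction,
$$|Z_k(s_p)-z_k(p)|\le w_k\Delta_k(p).\tag{10}$$
Hence $|x_{k+1}|\le2\Delta_k\le6u$ on $\mathcal P_k$ for $k\ne2$, where we set $x_{K+1}=0$. Also $|x_1|\le4b\sqrt{\log R}$ and $|x_3|\le73u^2/\varepsilon$. All the $x_k$ are therefore bounded by
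$$J=(73+4b)\,\delta^{-3/2}\sqrt{\log R}\le R^{1/4}.$$

*Step 3: a high probe survives.* For $0\le k\le K$ let
$$V_k=\sup\{RG^*(s_p)-6x_{k+1}(p)^2:\ p\in\mathcal P_k,\ G^*\text{ fits }p\text{ within }\sqrt R+k\}.$$
The set $\mathcal P_{k-1}$ and the function $x_k$ depend only on $G_1,\dots,G_{k-1}$. Conditionally on these fields, apply Lemma 1 with $Y=G_k$.

For $k\ne2$, take the lemma's $\varepsilon$ to be zero. This gives $V_k\ge V_{k-1}-D_k$. For $k=2$, use our $\varepsilon$, the function $y_0=Z_1/w_2$, and the bound $6u$ in place of $J$. This gives $V_2\ge V_1-D_2-6J^2$.

Since $KJ\le Cu^9$, the exceptional events have total probability at most
$$Cu^9e^{-c_2u^2}+Cu\varepsilon\le Cu^{-6}+C\delta\le C\delta.$$
By Markov's inequality, $\sum_kD_k\le K/\delta$ except with probability $C\delta$. On the event (8), $V_0\ge RM-1-6J^2$. Thus, on (8) and outside the exceptional events,
$$V_K\ge RM-C\delta^{-3}\log R.$$
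So some $p\in\mathcal P_K$ is fitted by $G^*$ within $2\sqrt R$ and has $G^*(s_p)\ge M-C\delta^{-3}\log(R)/R$. By (6), for all $t\in\gamma_p$,
$$G^*(t)\ge r_p(t)G^*(s_p)-2R^{-3/2}\ge G^*(s_p)-6/R.$$

*Step 4: this probe is a crossing.* Since $\nu_p(r_p)=0$, we have $\nu_p(G_k)\le\Delta_k(p)\le3u$. Hence
$$\nu_p(Z_K-Z_2)\le6uw_3=w_2\varepsilon/4.$$
Together with (9), this gives
$$\iota_p\big(Z_K(t_p)-r_p(t_p)Z_K(s_p)\big)\ge6\eta.$$
Our choice of $K$ ensures $3uw_K\le\eta$. By (10), $\iota_pZ_K(s_p)\in[-3\eta,-\eta]$. It follows from (6) that $\iota_pZ_K(t_p)\ge\eta$. As $Z_K=m+G$, the set $\gamma_p$ is the required crossing. ∎

**Reduction to Lemma 2.** Fix $\delta$. If $\bar a$ is below any given constant depending on $\delta$, then by (F1) a single anchor satisfies the theorem, for $C_\delta$ large enough. So we may assume that $\bar a=ET(G)\le W$ is as large as needed. Call an event *negligible* if its probability tends to zero as $\bar a\to\infty$, uniformly in everything else. Outside a negligible event,
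$$7\bar a/8\le T(G^*)\le9\bar a/8,\qquad\max_S|G|\le2W.\tag{11}$$
Let $S^\pm=\{\pm\theta\ge400\bar a\}$ and $a^\pm=E\max_{S^\pm}(G-|\theta|)\le\bar a$.

In both cases below we write $G=\omega G_0+\omega'G_1$, where $\omega^2+\omega'^2=1$ and $G_0,G_1,G^*$ are independent copies. Then
$$Z=\omega'(m+G_1),\qquad m=(\theta+\omega G_0)/\omega'.$$
We shall apply Lemma 2 to $m+G_1$, conditionally on $G_0$. If $\omega'\ge1/W$, the resulting set is a $W^{-4}$-crossing of $Z$.

*Case 1: $\max(a^+,a^-)\le3\bar a/4$.* By (F1), outside a negligible event, $T(G^*)$ is attained where $|\theta|\le400\bar a$. Put $\rho=800/801$, $\omega=\rho^{1/4}$ and $u=4\sqrt{\log\bar a}$.

Consider the nonempty sets $F_t=\{|\theta-t|\le1/\bar a\}$, for $t\in\bar a^{-1}\mathbb Z$ with $|t|\le400\bar a$. Consider also the angles $|\phi|\le\pi/2$ with $\sin\phi\in\bar a^{-1}\mathbb Z$. For each pair $(t,\phi)$ put
$$U=G^*\cos\phi+G_0\sin\phi,\qquad\xi=-G^*\sin\phi+G_0\cos\phi,\qquad y=\max_{F_t}G^*,$$
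and let $s$ be a maximizer of $U$ on $F_t$, chosen measurably from $U$. There are at most $C\bar a^3$ pairs. By (F3), outside a negligible event, all of them satisfy
$$|U(s)-y|\le u|\phi|,\qquad|\xi(s)|\le u.$$

Choose $t$ so that $F_t$ contains a point attaining $T(G^*)$. Then $\big|y-|t|-T(G^*)\big|\le1/\bar a$. Consequently $\bar a/2\le y\le402\bar a$ and $|t|/y\le\rho$. Choose $\sin\phi$ by rounding $-t/(\omega y)$ toward zero.

From $G_0=U\sin\phi+\xi\cos\phi$ we obtain $|m(s)|\le Cu$. From $G^*=U\cos\phi-\xi\sin\phi$ we obtain
$$G^*(s)\ge y-y\sin^2\phi-2u|\phi|\ge y-\sqrt\rho\,|t|-Cu|t|/\bar a\ge y-|t|\ge T(G^*)-1/\bar a.$$
Now apply Lemma 2 with $H=\bar a/2$, an absolute constant $b$, and a small absolute multiple of $\delta$. Since $\omega'$ is an absolute constant, $\omega'\ge1/W$. This proves the theorem in Case 1.

*Case 2: $\max(a^+,a^-)>3\bar a/4$.* Replacing $(\theta,G)$ by $(-\theta,-G)$ if necessary, assume $a^+>3\bar a/4$. Outside a negligible event,
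$$5\bar a/8\le\max_{S^+}(-G-\theta)\le9\bar a/8.\tag{12}$$

For each $\Theta=400\cdot2^i\bar a$, $i\ge0$, make a separate decomposition of $G$, with
$$\kappa=\sqrt{\bar a/\Theta},\qquad\omega'=\kappa/4,\qquad u=4\sqrt{\log\Theta},\qquad H=\sqrt{\bar a\Theta}/10\ge2\bar a.$$
Consider the nonempty sets $F_t=S^+\cap\{|\theta-t|\le\kappa\}$ for $t\in\kappa\mathbb Z\cap[\Theta,2\Theta]$, and the angles $\psi\in\Theta^{-1}\mathbb Z\cap[0,4\kappa]$. For each pair put
$$U=-G_0\cos\psi+G^*\sin\psi,\qquad\xi=G_0\sin\psi+G^*\cos\psi,\qquad y=\max_{F_t}(-G),$$
and again let $s$ maximize $U$ on $F_t$.

The field $U$ is a rotation of $-G$, as in (F3), through an angle of at most $5\kappa$. There are at most $C\Theta^2$ pairs. So, except with probability $C\Theta^{-6}$, all of them satisfy
$$|U(s)-y|\le5u\kappa,\qquad|\xi(s)|\le u.$$
The union of the exceptional events over $\Theta$ is negligible.

Choose $\Theta$ and $t$ so that a maximizer in (12) has $\theta\in[\Theta,2\Theta]$ and lies in $F_t$. Then $\bar a/2\le y-t\le2\bar a$ and $y\le3\Theta$, so
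$$\kappa^2/6\le1-t^2/y^2\le4\kappa^2.$$
The equation $\omega y\cos\psi_0=t$ therefore has a solution $\psi_0\in[0,\pi/2]$ with $\kappa/4\le\sin\psi_0\le\sqrt5\,\kappa$. Round it up to a grid angle $\psi$. Then $|\omega y\cos\psi-t|\le12\kappa$.

The identities $G_0=-U\cos\psi+\xi\sin\psi$ and $G^*=U\sin\psi+\xi\cos\psi$ give
$$|\theta(s)+\omega G_0(s)|\le Cu\kappa,\qquad G^*(s)\ge\Theta\kappa/8-u\ge H.$$
In particular $|m(s)|\le b\sqrt{\log H}$ for an absolute constant $b$.

Apply Lemma 2 for every $\Theta$, with $H^{-1/8}$ in place of $\delta$. The exceptional probabilities sum to at most $C\bar a^{-1/8}$. For the chosen $\Theta$ we obtain a crossing on which
$$G^*\ge H-1\ge2\bar a-1\ge T(G^*).$$
Finally, (11) and (12) give $\Theta\le2W$, so $\omega'\ge1/W$. This completes the proof of Theorem 2. ∎

### Proof of Corollary 1

Apply Theorem 2 with $\delta/2$, $\theta=0$, $G(s)=\langle s,g\rangle$ and a single anchor $s_0$. For large $w$, (F1) shows that $G^*(s_0)<T(G^*)-C_{\delta/2}\ell(w)$ with probability at least $1-\delta/2$. The crossing is then not the anchor, so it contains a zero of $G$. ∎

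### Proof of Theorem 3

Constants may now depend on $N,B,h,\alpha,\alpha'$, and all estimates are uniform under Assumption 2. Put $\lambda=\log(nL_n)$, so that $\lambda^{19}=o(n)$. The standardized estimation error is $G_n=\sum_jv_j\bar\epsilon_j$, where $v$ is a unit vector in the column space of $\mathbf X$. Assumption 2(b) gives $v_j^2\le B/n$ and $\operatorname{rank}\mathbf X\le B$.

*Discretization.* Let $G$ be centered Gaussian with the covariance of $\bar\epsilon$. By Assumption 2(d) and Dudley's entropy bound (Adler and Taylor, 2007, Section 1.3), $G$ has continuous paths and $W\le C\sqrt\lambda$. Thus
$$\ell(\bar a)\ge\lambda^{-1/2}/C,\qquad W^{-4}\ge\lambda^{-2}/C.$$

Choose a net of $S$ with mesh $(L_nn^3)^{-1/h}$ and at most $e^{C\lambda}$ points. Let $s^\circ$ be a net point nearest to $s$. By Markov's inequality and Dudley's bound, with probability $1-o(1)$,
$$\sup_s\sum_j|\bar\epsilon_j(s)-\bar\epsilon_j(s^\circ)|\le1/n,\qquad\sup_s|G(s)-G(s^\circ)|\le1/n.\tag{13}$$

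*An invariance bound.* Consider any functional of the form
$$\Psi(y)=\sup_i\min\{x_i+\iota_iy(s_i),\ x_i'+\iota_i'y(t_i)\},$$
with an arbitrary index set, real numbers $x_i,x_i'$ and signs $\iota_i,\iota_i'$. We claim that, uniformly in $\Psi$ and in $\lambda^{-2}/C\le\eta\le1$,
$$P[\Psi(G)\ge\eta]\le P[\Psi(G_n)>0]+o(1),\tag{14}$$
and that the same holds with $G$ and $G_n$ exchanged. We use Lindeberg's method with a smoothed maximum, as in Chatterjee (2005).

Move all points to the net, truncate $x_i,x_i'$ to $[-n,n]$, and round them to multiples of $1/n$. For both fields, with probability $1-o(1)$, this changes the truncation of $\Psi$ to $[-1,1]$ by at most $2/n$. At most $e^{C\lambda}$ distinct terms $\min\{l_i(y),l_i'(y)\}$ remain. Put
$$\Psi_\Lambda(y)=\Lambda^{-1}\log\sum_i\big(e^{-\Lambda l_i(y)}+e^{-\Lambda l_i'(y)}\big)^{-1}.$$
For $\Lambda=C\lambda/\eta$, this is within $\eta/6$ of the discretized functional. For $k\le3$, its $k$th derivative in a direction $f$ is at most $C\Lambda^{k-1}\|f\|_\infty^k$ in absolute value.

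Compose $\Psi_\Lambda$ with a smooth step that rises from zero at $\eta/3$ to one at $2\eta/3$. The third directional derivative of the composition is bounded by $C\lambda^2\eta^{-3}\|f\|_\infty^3$. On the net, the maximum norms of $\bar\epsilon$ and $G$ have third moments at most $C\lambda^{3/2}$.

Replace the $\bar\epsilon_j$ by Gaussian copies one at a time. First and second moments agree, so Taylor's formula bounds the total change in expectation by
$$C\lambda^{7/2}\eta^{-3}\sum_j|v_j|^3\le C\lambda^{19/2}n^{-1/2}=o(1).$$
This proves (14) in both directions.

*The estimated contour.* Use $\beta,\delta,q$ from the proof of Theorem 1, and condition on $G^*$. Let
$$E^*=\{G^*\ge T(G^*)-C_\delta\ell(\bar a)\}.$$
If $E^*$ contains an anchor, it meets $\hat\Gamma$. Otherwise let
$$\Psi(y)=\sup\min\{\theta(s)+y(s),\ -\theta(t)-y(t)\},$$
where the supremum runs over pairs $s,t$ in the same connected component of $E^*$. The event in Theorem 2 implies $\Psi(G)\ge W^{-4}$. The event $\Psi(G_n)>0$ implies that $E^*$ meets the estimated contour of the actual data.

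Apply (14), average over $G^*$, and repeat with $-G^*$. This gives (3) for the actual data, with an added $o(1)$. Hence (4) holds with probability at least $1-\beta-o(1)$.

*The bootstrap.* By Bernstein's inequality, $n^{-1}\sum_j\bar\epsilon_j(s)\bar\epsilon_j(t)$ differs from its mean by $O_P(\sqrt{\lambda/n})$, uniformly on the net. Passing to residuals changes it by $O_P(\lambda/n)$, because $\mathbf X$ has bounded rank. Together with (13), this gives
$$\max_S|\hat\sigma/\sigma-1|=O_P(\sqrt{\lambda/n}),\qquad\sup_s|\tilde G(s)-\tilde G(s^\circ)|=O_P(1/n).\tag{15}$$
It also shows that, on the net, the conditional covariances of $\tilde G$ differ from those of $G$ by at most $\Delta=O_P(\sqrt{\lambda/n})$.

We use Lemma 3.1 of Chernozhukov, Chetverikov and Kato (2013). For two centered Gaussian vectors in $\mathbb R^d$ with unit variances and covariances differing by at most $\Delta$, it bounds the Kolmogorov distance between their maxima by $C\Delta^{1/3}\{1\vee\log(d/\Delta)\}^{2/3}$. Apply it, conditionally on the data, to the coordinates $\pm\tilde G(s^\circ)$ and $\pm G^*(s^\circ)$ with $s\in\hat\Gamma$. The bound is $o_P(1)$.

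Since $1/n=o(\ell(\bar a))$, it follows from (4) that $\hat a\ge q-(C_\delta+1)\ell(\bar a)$ with probability at least $1-\beta-o(1)$. By (5), we then have $\tilde a\ge q+\ell(\bar a)$.

*Coverage.* The sets of Algorithm 1 cover whenever $\bar T(G_n)<\tilde a\min_S(\hat\sigma/\sigma)$. Since $q\le C\sqrt\lambda$, (15) shows that the right side is at least $q+\ell(\bar a)/2$ with probability at least $1-\beta-o(1)$.

The functional $\bar T-q$ has the form required in (14), with two equal entries in each minimum. Therefore
$$P[\bar T(G_n)\ge q+\ell(\bar a)/2]\le P[\bar T(G)>q]+o(1)\le\alpha+2\beta+o(1).$$
The probability of noncoverage is at most $\alpha+3\beta+o(1)=\alpha'+o(1)$. ∎

### Proof of Theorem 4

Let $R=\sqrt{2\log L}$. The variables $Z(s)$ and $Z'(s)$ are independent with unit variance. Rice's formula bounds the expected number of zeros of $Z$ by
$$(2\pi)^{-1/2}\int_0^LE|Z'(s)|\,ds\le CL.$$
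So $\hat\Gamma$ has $O_P(L)$ points. The union bound and the inequality $P[|G^*(s)|>x]\le e^{-x^2/2}/x$ give
$$\hat a\le R-\frac{\log R}{R}+O_P(1/R).$$
The map $x\mapsto x+C_*\ell(x)$ is increasing, so
$$\tilde a\le R-(1-C_*)\frac{\log R}{R}+O_P(1/R).$$

For this stationary process, $\sqrt{2\log t}\,\big(\max_{[0,t]}G-\sqrt{2\log t}\big)$ converges to a shifted Gumbel law as $t\to\infty$ (Leadbetter et al., 1983, Theorem 8.2.7). On $[0,L/3]$ we have $-1/L\le\theta<0$. Hence
$$\max_{[0,L/3]}Z=R+O_P(1/R),$$
which exceeds $\tilde a$ with probability tending to one. On that event $\hat A_c^+(\tilde a)$ contains a point outside $A_c$. ∎
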